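# A second-order maximum principle at the cost instants for controlled weakly singular Volterra integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of a Volterra equation with kernel $(t-s)^{\alpha-1}$, $0<\alpha<1$, with $C^2$ data, an arbitrary control set in $\mathbb R^r$, and costs and constraints at finitely many instants. Without assuming normality, we prove a second-order maximum principle that includes three conditions at these instants: a Goh equality, a Legendre inequality with an explicit memory term, and jump terms in the integral inequality. They concern two-sided control directions along which the coefficients have limits. The first and third also require a divergence condition, which is shown to be sharp. For problems without constraints we obtain corresponding inequalities for needle variations that are only asymptotically singular. For a class of control-affine Caputo problems with Hölder coefficients, the strict conditions are sufficient for optimality on a short final interval.

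*Keywords:* second-order maximum principle, weakly singular Volterra integral equation, singular control, Goh condition, instant cost.

## 1. Introduction.

Let $0<\alpha<1$ and consider the equation
$$y(t)=\eta(t)+\int_0^t\frac{f(t,s,y(s),u(s))}{(t-s)^{1-\alpha}}\,ds,\qquad t\in[0,T].\tag{1.1}$$
The state $y(t)$ lies in $\mathbb R^n$, and the control $u(t)$ lies in a nonempty set $U\subset\mathbb R^r$. Given instants $0<t_1<\dots<t_m\le T$, write $\mathbf y=(y(t_1),\dots,y(t_m))$. We minimize
$$J(u)=\int_0^Tg(t,y(t),u(t))\,dt+h_0(\mathbf y)\tag{1.2}$$
subject to
$$h_j(\mathbf y)\le0\quad(1\le j\le l'),\qquad h_j(\mathbf y)=0\quad(l'<j\le l).\tag{1.3}$$
The case $l=0$, with no constraints, is allowed.

Equation (1.1) is a standard model of memory, and it contains Caputo systems of order $\alpha$. Its first-order maximum principle is due to Lin and Yong [11], and Moon [13] treated terminal constraints. Gasimov and Mahmudov [8] gave an integral second-order inequality for convex perturbations of a control with $H_u=0$, when $l=0$. For regular kernels, see Bonnans, de la Vega and Dupuis [5]. For Caputo problems, Bourdin and Ferreira [6] proved the Legendre condition, and Yusubov and Mahmudov [14, 15, 16] derived conditions for singular and quasi-singular controls. In particular, [16] contains a pointwise inequality at interior Lebesgue points, and a multipoint condition for terminal costs with vanishing gradient.

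Our aim is to strengthen the theorem of [8] by finding what optimality forces at the instants $t_i$, where the Hamiltonian can be unbounded. Theorem 2.1 extends that theorem to arbitrary $U$ and to the constraints (1.3), and adds conditions at each $t_i$ for suitable two-sided directions. One of them is Goh's equality, which can fail at other times (Example 2.3). Theorem 2.2 treats needle variations when $l=0$. It can reject controls that satisfy both the maximum condition and the inequality of [8] strictly (Example 2.4). Theorem 2.3 is a converse on short final intervals for control-affine Caputo problems. To our knowledge, these conditions at the instants are new.

Their prototypes for ordinary differential equations are due to Goh [9], Jacobson [10], and Gabasov and Kirillova [7]; see [3] for the extra endpoint variable in the second variation. Three of our tools are also borrowed. Relaxed second variations are used as in Lou [12]. Multipliers of bounded index come from Agrachev and Sarychev [2] and Arutyunov [4]. The logarithmic change of time is the classical Mellin diagonalization of Abel's operator.

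## 2. Main Result.

A *pair* $(y,u)$ consists of Borel functions such that $u(t)\in U$, the running cost is integrable, and (1.1) holds almost everywhere and at each $t_i$. It is *feasible* if (1.3) holds. Fix a feasible pair $(y^*,u^*)$ and discard its inactive inequality constraints. We call it *optimal* if, for some $\varepsilon_0\in(0,1]$, no feasible pair with $u-u^*$ bounded and $\sup|y-y^*|<\varepsilon_0$ has a smaller cost.

Omitted arguments are evaluated along this pair. For example, $f_y(t,s)=f_y(t,s,y^*(s),u^*(s))$. A *tube* is a set $\{(s,y,u):|y-y^*(s)|+|u-u^*(s)|\le M\}$ in $[0,T]\times\mathbb R^n\times\mathbb R^r$.

- **(A1)** The map $f$ is Borel, continuous in $t\in[s,T]$, and $C^2$ in $(y,u)$. In every tube, its first and second derivatives in $(y,u)$ are bounded and uniformly continuous in $(t,y,u)$, with a modulus independent of $s$.
- **(A2)** The function $g$ is Borel and $C^2$ in $(y,u)$. In every tube, its first and second derivatives in $(y,u)$ are bounded and uniformly continuous in $(y,u)$, with a modulus independent of time. The map $h=(h_0,\dots,h_l)$ is $C^2$.

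The bounds on second derivatives and the uniform continuity are not listed in [8]. We use them to make the second variation well defined and to control remainders. The functions $\eta,y^*,u^*$ need not be bounded or continuous.

For $\lambda\in\mathbb R^{l+1}$, let $p_i$ be the gradient of $\lambda\cdot h$ in its $i$-th vector argument at $\mathbf y^*$. Put
$$H(t,y,u)=\int_t^T\frac{\psi(s)\cdot f(s,t,y,u)}{(s-t)^{1-\alpha}}ds-\lambda_0g(t,y,u)-\sum_{i=1}^m1_{[0,t_i)}(t)\frac{p_i\cdot f(t_i,t,y,u)}{(t_i-t)^{1-\alpha}},\tag{2.1}$$
where $\psi\in L^1$ solves the linear adjoint equation
$$\psi(t)=H_y(t,y^*(t),u^*(t)).\tag{2.2}$$
Both $\psi$ and $H$ are linear in $\lambda$. Let $\Lambda$ be the compact set of unit vectors $\lambda$ with $\lambda_0,\dots,\lambda_{l'}\ge0$ and
$$H(t,y^*(t),u^*(t))=\max_{u\in U}H(t,y^*(t),u)\quad\text{a.e.}\tag{2.3}$$

Choose convex sets $U_0(t)$ with $u^*(t)\in U_0(t)\subset U$. Singletons are always allowed, and $U_0(t)=U$ is allowed if $U$ is convex. Let $K$ be the convex cone of bounded Borel $v$ such that, for some $\delta>0$, we have $u^*(t)+\delta v(t)\in U_0(t)$ for all $t$. Put $V=K\cap(-K)$.

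A *variation* $\omega$ consists of a function $v\in K$ and finitely many couples $(\theta_j,u_j)$. Here $\theta_j\ge0$ is bounded and Borel, and $u_j$ is a control with $u_j-u^*$ bounded. We write $\Theta=\sum_j\theta_j$. Variations are added by adding the functions $v$ and joining the lists. They are multiplied by nonnegative numbers by scaling $v$ and the $\theta_j$.

For $\varphi=f,f_y,H,H_y$, set
$$D_\omega\varphi=\varphi_uv+\sum_j\theta_j\,[\varphi(y^*,u_j)-\varphi(y^*,u^*)].$$
Let $Y=Y_\omega$ be the continuous solution of
$$Y(t)=\int_0^t\frac{f_y(t,s)Y(s)+D_\omega f(t,s)}{(t-s)^{1-\alpha}}\,ds.\tag{2.4}$$
Define $L(\omega)\in\mathbb R^{l+1}$ by $\lambda\cdot L(\omega)=-\int_0^TD_\omega H\,dt$ for all $\lambda$. By Lemma 2.1 below, this is the first variation of $(J,h_1,\dots,h_l)$. Put $\mathcal C=[0,\infty)^{l'+1}\times\{0\}\subset\mathbb R^{l+1}$.

For vectors $\mathbf b=(b_1,\dots,b_m)$ and $n\times n$ matrices $\mathbf A=(A_1,\dots,A_m)$, define
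$$\begin{aligned}\Omega_\lambda(\omega;\mathbf b,\mathbf A)={}&(\lambda\cdot h)''[\mathbf Y+\mathbf b,\mathbf Y+\mathbf b]+\sum_{i=1}^mp_i\cdot A_i\big(2Y(t_i)+b_i\big)\\&-\int_0^T\big(H_{yy}[Y,Y]+2D_\omega H_y\cdot Y+H_{uu}[v,v]\big)dt.\end{aligned}\tag{2.5}$$
We abbreviate $\Omega_\lambda(\omega)=\Omega_\lambda(\omega;0,0)$. Finally, set
$$\gamma=\int_0^1\frac{\tau^{\alpha-1}-1}{1-\tau}\,d\tau.$$
For $\alpha=\frac12$ this constant is $2\ln2$.

**Definition 2.1.** Let $E\subset(0,t_i)$ be a Borel set accumulating at $t_i$. A bounded Borel map $e:E\to\mathbb R^r$ is a *direction at $t_i$* if $u^*(t)\pm\delta_e(t)e(t)\in U_0(t)$ on $E$ for some Borel function $\delta_e>0$, and the limits
$$b=\lim f_u(t_i,t)e(t),\qquad A=\lim f_{yu}(t_i,t)e(t)\qquad(t\to t_i,\ t\in E)$$
exist. Here $f_{yu}e$ is the Jacobian in $y$ of $f_ue$. We call $(b,A)$ the *jet* of $e$.

Put $\rho_\lambda(t)=-(t_i-t)^{1-2\alpha}H_{uu}(t)[e(t),e(t)]$. The direction is *free* if
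$$\int_E\frac{dt}{(t_i-t)(1+\rho(t))}=\infty,\qquad\text{where }\rho=\max_{\lambda\in\Lambda}|\rho_\lambda|.\tag{2.6}$$
The linear span of the jets of free directions at $t_i$ is denoted by $\mathcal L_i$.

The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite.

**Theorem 2.1.** *Assume (A1) and (A2), and let $(y^*,u^*)$ be optimal. Let $\Lambda^*$ be the set of $\lambda\in\Lambda$ for which $\Omega_\lambda$ has index less than $3(l+1)$ on $V$. Then $\Lambda^*$ is nonempty and compact, and the following statements hold.*

*(i) For all $\lambda\in\Lambda^*$ and $(b,A),(b',A')\in\mathcal L_i$,*
$$p_i\cdot b=0,\qquad p_i\cdot(Ab'-A'b)=0.\tag{2.7}$$

*(ii) For every $\lambda\in\Lambda^*$ and every direction defined on a whole left neighbourhood of $t_i$, with jet $(b,A)$,*
$$\limsup_{t\uparrow t_i}\rho_\lambda(t)+2\gamma\,p_i\cdot Ab\ge0.\tag{2.8}$$

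*(iii) If a variation $\omega$ and elements $(b_i,A_i)\in\mathcal L_i$ satisfy*
$$L(\omega)+h'(\mathbf y^*)\mathbf b\in-\mathcal C,\tag{2.9}$$
*then*
$$\max_{\lambda\in\Lambda^*}\Omega_\lambda(\omega;\mathbf b,\mathbf A)\ge0.\tag{2.10}$$

To compare with [8], let $l=0$, $U_0=U$ and $H_u=0$, and take $\omega=v$, $\mathbf b=0$, $\mathbf A=0$. Inserting the resolvent formula for $Y$ into (2.10) gives the inequality of [8] for bounded $v$.

The next theorem uses no two-sided directions, so it also applies to finite control sets.

**Definition 2.2.** Let $l=0$ and $\lambda=1$. A control $\bar u$ with $\bar u-u^*$ bounded is *nearly singular at $t_i$* if, as $t\uparrow t_i$,
$$H(t,y^*(t),u^*(t))-H(t,y^*(t),\bar u(t))=o\big((t_i-t)^{2\alpha-1}\big),\tag{2.11}$$
and the limits
$$b=\lim\,[f(t_i,t,y^*(t),\bar u(t))-f(t_i,t)],\qquad A=\lim\,[f_y(t_i,t,y^*(t),\bar u(t))-f_y(t_i,t)]$$
exist. Again $(b,A)$ is called its jet.

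For $\alpha<\frac12$, any bounded gap in the Hamiltonian satisfies (2.11). Given a finite ordered list $(b_i^j,A_i^j)_j$ for each $i$, write
$$b_i=\sum_jb_i^j,\qquad A_i=\sum_jA_i^j,\qquad\Sigma_\lambda=\sum_i\sum_{j'<j}p_i\cdot\big(A_i^jb_i^{j'}-A_i^{j'}b_i^j\big).\tag{2.12}$$

**Theorem 2.2.** *Assume (A1), (A2) and $l=0$, and let $(y^*,u^*)$ be optimal. Let $L(\omega)=0$, and let each $(b_i^j,A_i^j)$ be a nonnegative multiple of the jet of a control nearly singular at $t_i$. Then*
$$\Omega_1(\omega;\mathbf b,\mathbf A)+\Sigma_1\ge0.\tag{2.13}$$
*Moreover, each such jet $(b,A)$ satisfies*
$$p_i\cdot Ab\ge0,\qquad(h_0)_{y_iy_i}[b,b]+p_i\cdot Ab\ge0.\tag{2.14}$$

Suppose now that $f$ is affine in $u$, and that $f_u(t_i,t)$ and $f_{yu}(t_i,t)$ have limits as $t\uparrow t_i$. Each constant $e\in\mathbb R^r$ then gives limits $(b_e,A_e)$ as in Definition 2.1. Define $r\times r$ matrices $S$ and $W$ by
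$$e\cdot Se'=p_i\cdot A_eb_{e'},\qquad e\cdot We'=(\lambda\cdot h)_{y_iy_i}[b_e,b_{e'}].$$
Symmetry of $S$ means that $p_i$ annihilates the Lie brackets of the control vector fields at $t_i$.

**Corollary 2.1.** *In this situation, assume the hypotheses of Theorem 2.1, and let $u^*(t)\in\operatorname{int}U$ on a left neighbourhood of $t_i$. Suppose that $\alpha\le\frac12$ or that $g$ is affine in $u$. Then for some $\lambda\in\Lambda$ we have $S=S^\top$, and $R+2\gamma S\ge0$ provided that $R=\lim_{t\uparrow t_i}(t_i-t)^{1-2\alpha}\lambda_0g_{uu}(t)$ exists. If $l=0$, then also $W+S\ge0$.*

Indeed, take for $U_0(t)$ the closed ball about $u^*(t)$ of radius $\frac12\min\{1,\operatorname{dist}(u^*(t),\mathbb R^r\setminus U)\}$. Since $H_{uu}=-\lambda_0g_{uu}$, the function $\rho$ is bounded and every constant direction is free. Now apply (i), (ii), and (iii) with $\omega=0$.

Thus, for $\alpha\le\frac12$, Goh's equality is necessary even when $g_{uu}$ is uniformly positive definite. The strict forms of these conditions are sufficient in the following local sense.

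**Theorem 2.3.** *Let $(y^*,u^*)$ be feasible, assume (A1) and (A2), and let $\lambda\in\Lambda$ and $t_m=T$. Suppose that $f$ does not depend on its first argument and that $f$ and $g_y$ are affine in $u$. Suppose that $f_u,f_{yu},g_{yu}$, evaluated along the pair, are Hölder continuous of order $\nu>\alpha/2$ near $T$. Let $M>0$, and let $R\ge0$ be a symmetric matrix such that*
$$H(t)-H(t,y^*(t),u)\ge\tfrac12(T-t)^{2\alpha-1}(u-u^*(t))\cdot R(u-u^*(t))\tag{2.15}$$
*for a.e. $t$ near $T$ and all $u\in U$ with $|u-u^*(t)|\le M$. (The choice $R=0$ is always possible.) Assume that, at $t_m$,*
$$S=S^\top,\qquad R+2\gamma S>0,\qquad W+S>0.$$
*Then there is $\varepsilon>0$ with the following property. Every feasible pair with $u=u^*$ on $[0,T-\varepsilon]$, $|u-u^*|\le M$ and $|y-y^*|\le M$ satisfies $J(u)>J(u^*)$, unless $u=u^*$ a.e.*

We now collect the tools for the proofs. Write
$$I\varphi(t)=\int_0^t(t-s)^{\alpha-1}\varphi(s)\,ds,\qquad w(t)=1+\sum_i1_{[0,t_i)}(t)(t_i-t)^{\alpha-1}.$$
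The kernel of $I^k$ is $\Gamma(\alpha)^k(t-s)^{k\alpha-1}/\Gamma(k\alpha)$. Hence Picard iteration solves the globally Lipschitz equations below. It also gives Gronwall's inequality: if $\varphi\ge0$ is bounded and $\varphi\le a+CI\varphi$ with $a$ constant, then $\varphi\le C'a$. By Hölder's inequality, $I\varphi_k\to0$ uniformly whenever the $\varphi_k$ are uniformly bounded and tend to zero in $L^1$.

We have
$$\int_t^{t_i}(s-t)^{\alpha-1}(t_i-s)^{\alpha-1}ds=B(\alpha,\alpha)(t_i-t)^{2\alpha-1}.$$
So the Neumann series for (2.2) converges, and $|\psi|\le Cw$ for $|\lambda|=1$. Let $\partial$ be any first or second derivative in $(y,u)$. It follows that, uniformly in tubes and in $|\lambda|=1$,
$$|\partial H|\le Cw,\qquad(t_i-t)^{1-\alpha}\partial H(t,y,u)=-p_i\cdot\partial f(t_i,t,y,u)+o(1)\quad(t\uparrow t_i).\tag{2.16}$$

Near $t_i$ we use the variables $x=t_i-t=e^{-\sigma}$, so that $dt=x\,d\sigma$. Let $1_+$ be the indicator of $(0,\infty)$, and put
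$$\kappa(\sigma)=1_+(\sigma)(1-e^{-\sigma})^{\alpha-1}=1_+(\sigma)+\kappa_0(\sigma).$$
Then $\kappa_0\ge0$ and $\int\kappa_0=\gamma$. For a function $\phi(\sigma)$, extended by zero to negative times $t$, substitution gives
$$I(x^{-\alpha}\phi)(t)=(\kappa*\phi)(\sigma)\quad(t<t_i),\qquad I(x^{-\alpha}\phi)(t_i)=\int\phi\,d\sigma.\tag{2.17}$$
In the time $\sigma$, Abel's operator is therefore ordinary integration plus convolution with an integrable kernel.

For a variation with $\Theta\le1$, and for $\varphi=f,g,H$, put
$$\varphi^\omega(z)=(1-\Theta)\varphi(y^*+z,u^*+v)+\sum_j\theta_j\varphi(y^*+z,u_j)-\varphi(y^*,u^*).$$
Let $z_\omega$ solve $z(t)=\int_0^t(t-s)^{\alpha-1}f^\omega(t,s,z(s))\,ds$, and define the relaxed increment
$$F(\omega)=h(\mathbf y^*+\mathbf z_\omega)-h(\mathbf y^*)+\Big(\int_0^Tg^\omega(t,z_\omega(t))\,dt,0,\dots,0\Big).$$
To ensure solvability, we replace the argument $z$ of $f^\omega$ by its projection onto the unit ball. This truncation is inactive wherever we draw a conclusion about (1.1).

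**Lemma 2.1.** *Define $Q(\omega)\in\mathbb R^{l+1}$ by $\lambda\cdot Q(\omega)=\Omega_\lambda(\omega)+2\int_0^T\Theta H_uv\,dt$. As $\delta\downarrow0$,*
$$z_{\delta\omega}=\delta Y_\omega+O(\delta^2),\qquad F(\delta\omega)=\delta L(\omega)+\tfrac12\delta^2Q(\omega)+o(\delta^2).\tag{2.18}$$
*For each $M$, the estimates are uniform over variations with $|v|\le M$, $|u_j-u^*|\le M$, $I\Theta\le M$ and $\delta\Theta\le1$.*

*Proof.* Write $z=z_{\delta\omega}$. The maps $f^{\delta\omega}$ are uniformly Lipschitz in $z$, and $|f^{\delta\omega}(0)|\le C\delta(1+\Theta)$. Gronwall's inequality gives $|z|\le C\delta$. Consequently
$$f^{\delta\omega}(z)=f_yz+\delta D_\omega f+O\big(\delta^2(1+\Theta)\big),$$
and a second application of Gronwall's inequality gives the first estimate.

By (2.1) and Fubini's theorem,
$$\lambda\cdot F(\delta\omega)=-\int_0^T\big(H^{\delta\omega}(z)-\psi\cdot z\big)dt+\lambda\cdot\big(h(\mathbf y^*+\mathbf z)-h(\mathbf y^*)-h'(\mathbf y^*)\mathbf z\big).\tag{2.19}$$
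Taylor's formula and (2.2) show that the integrand equals
$$\delta D_\omega H+\tfrac12H_{yy}[z,z]+\delta D_\omega H_y\cdot z+\tfrac12\delta^2H_{uu}[v,v]-\delta^2\Theta H_uv+o(\delta^2)w+O(\delta^3)w\Theta.$$
Since $\int w\Theta\le C\sup I\Theta$, substituting $z=\delta Y+O(\delta^2)$ completes the proof. ∎

**Lemma 2.2.** *Let $\omega(a)$, with $a$ in a compact metric space, be variations with the same controls $u_j$, and with $v,\theta_j$ continuous in $a$ in the supremum norm. Suppose that $\Theta\le1$, $u^*+v\in U$ and $|z_{\omega(a)}|\le\varepsilon_0/2$. Then $F(\omega(a))$ is a uniform limit of continuous maps $F_k(a)$. Each value $F_k(a)$ equals $(J(u)-J(u^*),h_1(\mathbf y),\dots,h_l(\mathbf y))$ for a pair with $u-u^*$ bounded and $\sup|y-y^*|<\varepsilon_0$.*

*Proof.* Divide $[0,T]$ into $k$ equal intervals. In each such interval $D$, mark consecutive subintervals of lengths $\int_D\theta_j$. Let $\theta_j^k$ be the indicator of the union of the $j$-th subintervals. Replacing $\theta_j$ by $\theta_j^k$ gives a variation $\omega_k(a)$ that represents an ordinary control. Put $F_k(a)=F(\omega_k(a))$. The functions $\theta_j^k$ depend continuously on $a$ in $L^1$, so $F_k$ is continuous by Gronwall's inequality.

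The differences $\theta_j^k-\theta_j$ are bounded by $1$, and their primitives are bounded by $T/k$. Their integrals against the elements of a compact subset of $L^1$ therefore tend to zero uniformly. We apply this to the functions
$$s\mapsto1_{s<t}\,(t-s)^{\alpha-1}\big[f(t,s,y^*+z_{\omega(a)},u_j)-f(t,s,y^*+z_{\omega(a)},u^*+v)\big],$$
which depend continuously on $(t,a)$ in $L^1$. Gronwall's inequality yields $z_{\omega_k(a)}\to z_{\omega(a)}$ uniformly in $(t,a)$. The same argument applies to the running cost. Discarding finitely many $k$ finishes the proof. ∎

**Lemma 2.3** ([1, §20.2]). *Let $P:\mathbb R^N\to\mathbb R^d$ be a homogeneous quadratic map. If $\lambda\cdot P$ has index at least $d$ for every $\lambda\ne0$, then $P$ has a zero at which its derivative is surjective.*

The next lemma computes the effect of variations that concentrate at the instants.

**Lemma 2.4.** *Let $\omega_k$ be variations whose controls lie in a fixed tube. Suppose that $v_k$ and $\Theta_k$ vanish outside the layers $(t_i-\varepsilon_k,t_i)$, where $\varepsilon_k\to0$. On the $i$-th layer define the following functions of $\sigma$, extended by zero:*
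$$n_{ik}=x^\alpha(|v_k|+\Theta_k),\qquad b_{ik}=x^\alpha D_{\omega_k}f(t_i,t),\qquad A_{ik}=x^\alpha D_{\omega_k}f_y(t_i,t).$$
*Assume that $n_{ik}$ is bounded in $L^1\cap L^\infty$, and that $\int b_{ik}\to b_i$ and $\int A_{ik}\to A_i$. Then $L(\omega_k)\to h'(\mathbf y^*)\mathbf b$. For every fixed variation $\omega$, uniformly in $|\lambda|=1$,*
$$\begin{aligned}\Omega_\lambda(\omega+\omega_k)={}&\Omega_\lambda(\omega;\mathbf b,\mathbf A)+\sum_i\Big(2\int p_i\cdot A_{ik}(\kappa*b_{ik})\,d\sigma-p_i\cdot A_ib_i\Big)\\&-\int_0^TH_{uu}[2v+v_k,v_k]\,dt+o(1).\end{aligned}\tag{2.20}$$
*Moreover, $I\Theta_k$ is uniformly bounded.*

*Proof.* Consider the contribution of the $i$-th layer to $I(|v_k|+\Theta_k)(t)$. It vanishes before the layer. Inside the layer it is at most $\|n_{ik}\|_1+\gamma\|n_{ik}\|_\infty$, by (2.17). For $t\ge t_i$ it is at most
$$\|n_{ik}\|_1\Big(\frac{\varepsilon_k}{t-t_i+\varepsilon_k}\Big)^{1-\alpha}.$$
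This proves the last assertion. It also shows that
$$Z_k(t)=\int_0^t(t-s)^{\alpha-1}D_{\omega_k}f(t,s)\,ds$$
is uniformly bounded and tends to zero at every $t\notin\{t_1,\dots,t_m\}$. Hence $I|Z_k|\to0$ uniformly. By (2.4) and Gronwall's inequality, $Y_k:=Y_{\omega_k}=Z_k+o(1)$ uniformly.

On the $i$-th layer, earlier layers contribute $o(1)$ to $Z_k$. By (A1), replacing the first argument of $f$ by $t_i$ also costs $o(1)$. Thus
$$Y_k=\kappa*b_{ik}+o(1)\ \text{ uniformly on the layer},\qquad Y_k(t_i)\to b_i.$$
On the same layer, (2.16) gives
$$-D_{\omega_k}H\,dt=(p_i\cdot b_{ik}+o(1)n_{ik})\,d\sigma,\qquad-D_{\omega_k}H_y\,dt=(A_{ik}^\top p_i+o(1)n_{ik})\,d\sigma.$$
The first relation gives the limit of $L(\omega_k)$. The second, together with the continuity of $Y$, gives
$$-\int D_{\omega_k}H_y\cdot(Y+Y_k)\,dt=\sum_i\Big(p_i\cdot A_iY(t_i)+\int p_i\cdot A_{ik}(\kappa*b_{ik})\,d\sigma\Big)+o(1).$$
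The integrals of $H_{yy}[2Y+Y_k,Y_k]$ and $D_\omega H_y\cdot Y_k$ are $O(\int w|Y_k|)$, which tends to zero by dominated convergence. Collecting terms yields (2.20). ∎

Let $\|\cdot\|_\pm$ denote the norms of the Sobolev spaces $H^{\pm\alpha/2}(\mathbb R)$. For $\phi\in L^1\cap L^2$ and $\zeta=\int\phi$, put
$$\mathcal E(\phi)=\int\phi\cdot R\phi\,d\sigma+2\int\phi\cdot S(\kappa*\phi)\,d\sigma+\zeta\cdot W\zeta.\tag{2.21}$$

**Lemma 2.5.** *We have $\|\kappa_0*\phi\|_+\le C\|\phi\|_-$. Suppose that $R,S,W$ are symmetric, that $R\ge0$, and that $R+2\gamma S\ge c\,\mathrm{Id}$ and $W+S\ge c\,\mathrm{Id}$ with $c\ge0$. Then $\mathcal E(\phi)\ge c\,c_\alpha(\|\phi\|_-^2+|\zeta|^2)$, where $c_\alpha>0$ depends only on $\alpha$.*

*Proof.* The binomial series gives $\kappa_0(\sigma)=\sum_{k\ge1}a_ke^{-k\sigma}$ for $\sigma>0$, with $0<a_k\asymp k^{-\alpha}$. So $\hat\kappa_0(\xi)=\sum_ka_k/(k+\mathrm i\xi)$. Splitting this sum at $k=1+|\xi|$, we find
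$$C^{-1}(1+|\xi|)^{-\alpha}\le\operatorname{Re}\hat\kappa_0(\xi)\le|\hat\kappa_0(\xi)|\le C(1+|\xi|)^{-\alpha}.$$
The upper bound proves the first claim.

Put $\vartheta=\gamma^{-1}\operatorname{Re}\hat\kappa_0\in(0,1]$. Symmetry of $S$ gives $2\int\phi\cdot S(1_+*\phi)=\zeta\cdot S\zeta$. By Plancherel's theorem,
$$\mathcal E(\phi)=\frac1{2\pi}\int\overline{\hat\phi}\cdot\big[(1-\vartheta)R+\vartheta(R+2\gamma S)\big]\hat\phi\,d\xi+\zeta\cdot(W+S)\zeta.$$
The second claim follows. ∎

### 2.1. Proof of Theorem 2.1.

We will use the following observation several times:
$$\lambda\in\Lambda\ \text{ and }\ \lambda\cdot L(\omega)\le0\quad\Longrightarrow\quad H_uv=0\ \text{ a.e.}\tag{2.22}$$
Indeed, every summand of $D_\omega H$ is nonpositive by (2.3), while $\int D_\omega H\ge0$.

**Step 1: the inequality without jumps.** Let $L(\omega)\in-\mathcal C$. We show that
$$\Omega_\lambda(\omega)\ge0\quad\text{for some }\lambda\in\Lambda^*.\tag{2.23}$$

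Put $d=l+1$. Fix a finite-dimensional subspace $V_0\subset V$ and variations $\omega_1,\dots,\omega_N$. There is a subspace $V_1\subset V_0$ of codimension at most $2d$ such that
$$L(v')=0,\qquad Q(v'+s\omega)=Q(v')+s^2Q(\omega)\qquad(v'\in V_1,\ s\ge0).$$
Let $a=(v',\tau_0,\dots,\tau_N,\tau_0',\dots,\tau_{l'}')$, where $v'\in V_1$ and all other entries lie in $\mathbb R^d$. Set
$$\omega_\delta(a)=v'+|\tau_0|\omega+\delta\sum_{j=1}^N|\tau_j|^2\omega_j,\qquad c(a)=(|\tau_0'|^2,\dots,|\tau'_{l'}|^2,0,\dots,0)\in\mathcal C.$$
By Lemma 2.1, the maps
$$P_\delta(a)=\delta^{-2}\big[F(\delta\omega_\delta(a))-\delta|\tau_0|L(\omega)\big]+c(a)$$
converge locally uniformly, as $\delta\downarrow0$, to the quadratic map
$$P(a)=\tfrac12Q(v')+\tfrac12|\tau_0|^2Q(\omega)+\sum_{j=1}^N|\tau_j|^2L(\omega_j)+c(a).$$

Suppose that $P$ has a zero with surjective derivative. Then $P$ maps a small closed $d$-dimensional ball through this zero diffeomorphically onto a neighbourhood of the origin. By Brouwer's theorem, there is $\varepsilon>0$ such that every continuous map uniformly close to $P$ on this ball takes the value $(-\varepsilon,0,\dots,0)$.

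Fix $\delta$ small. Since $U_0(t)$ is convex, Lemma 2.2 applies to $\delta\omega_\delta(a)$ on the ball. Replace $F$ in $P_\delta$ by $F_k$ with $k$ large. For some $a$ we obtain
$$F_k(a)=(-\delta^2\varepsilon,0,\dots,0)+\delta|\tau_0|L(\omega)-\delta^2c(a)\in(-\delta^2\varepsilon,0,\dots,0)-\mathcal C.$$
The corresponding pair is feasible and has a smaller cost, contradicting optimality.

By Lemma 2.3, there is therefore a unit vector $\lambda$ for which $\lambda\cdot P$ has index less than $d$. Each $\tau_j$ and $\tau_j'$ ranges over $\mathbb R^d$, so the coefficient of its squared norm must be nonnegative. Thus
$$\lambda_0,\dots,\lambda_{l'}\ge0,\qquad\lambda\cdot Q(\omega)\ge0,\qquad\lambda\cdot L(\omega_j)\ge0\quad(1\le j\le N).$$
Also, $\Omega_\lambda$ has index less than $d$ on $V_1$, and hence less than $3d$ on $V_0$.

These conditions define a nonempty closed subset of the unit sphere. As $V_0$ and the list $(\omega_j)$ vary, these subsets have the finite intersection property. Take $\lambda$ in their intersection. Then $\lambda\cdot L(\omega')\ge0$ for every variation $\omega'$.

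Let $\bar u\in U$, and let $D$ be a Borel set on which $u^*$ is bounded. Take for $\omega'$ the weight $1_D$ with the control equal to $\bar u$ on $D$ and to $u^*$ elsewhere. This gives $\int_D[H(t,y^*,\bar u)-H(t)]\,dt\le0$. Letting $\bar u$ run through a countable dense subset of $U$ proves (2.3).

Hence $\lambda\in\Lambda^*$. By (2.22), $\lambda\cdot Q(\omega)=\Omega_\lambda(\omega)$, and (2.23) follows. The choice $\omega=0$ shows that $\Lambda^*\ne\emptyset$. The set $\Lambda^*$ is compact because an upper bound on the index is a closed condition.

**Step 2: two auxiliary facts.** Let $\lambda\in\Lambda$, and let $v\in K$ satisfy $H_uv=0$ a.e. Let $v_k\in V$ be supported in shrinking layers. By (2.3), $H_u$ vanishes and $H_{uu}$ is nonpositive on the half-plane $\{sv(t)+s'v_k(t):s\ge0\}$ for a.e. $t$. Being even, the form $H_{uu}$ is nonpositive on the whole plane. The Cauchy–Schwarz inequality gives
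$$\Big|\int H_{uu}[v,v_k]\,dt\Big|^2\le C\int_{\text{layers}}w\,dt\cdot\int|H_{uu}[v_k,v_k]|\,dt.\tag{2.24}$$
So the mixed term in (2.20) tends to zero whenever the last integral stays bounded.

Next, let $\lambda\in\Lambda^*$ and $v_k\in V$. Suppose that $\Omega_\lambda(v+v_k)-\Omega_\lambda(v)-\Omega_\lambda(v_k)\to0$ for each $v\in V$. Then
$$\liminf\Omega_\lambda(v_k)\ge0.\tag{2.25}$$
Otherwise, adjoining a suitable $v_k$ to a negative definite subspace of maximal dimension would produce a larger one.

**Step 3: slow layers.** Let $e$ be a free direction at $t_i$. Condition (2.6) reads $\int_Ed\sigma/(1+\rho)=\infty$. Beyond any prescribed value of $\sigma$, monotone convergence therefore provides a bounded Borel set $E_k\subset E$ on which $\delta_e$ is bounded away from zero and
$$m_k=\int_{E_k}\frac{d\sigma}{1+\rho}\ge k.$$
The function $\phi_k=1_{E_k}/(m_k(1+\rho))$ satisfies
$$\int\phi_k=1,\qquad0\le\phi_k\le\frac1k,\qquad\int\rho\,\phi_k^2\le\frac1k,\qquad x^{-\alpha}\phi_ke\in V.$$

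Now take, for each $i$, an ordered list of free directions $e_i^j$ with jets $(b_i^j,A_i^j)$. Choose the corresponding functions $\phi_{ik}^j$ successively, each supported to the right of $k$ and of the preceding support. Define $v_k=x^{-\alpha}\sum_j\phi_{ik}^je_i^j$ on the $i$-th layer.

Then $\int|H_{uu}[v_k,v_k]|\,dt\le C/k$, uniformly on $\Lambda$. In the notation of Lemma 2.4,
$$b_{ik}=\sum_j\phi_{ik}^j(b_i^j+o(1)),\qquad A_{ik}=\sum_j\phi_{ik}^j(A_i^j+o(1)).$$
Since $\|\kappa_0*\phi_{ik}^j\|_\infty\le\gamma/k$, the integral $\int\phi_{ik}^j(\kappa*\phi_{ik}^{j'})$ tends to $1$ if $j'<j$, to $\frac12$ if $j'=j$, and to $0$ if $j'>j$.

Let $\omega$ be any variation with $H_uv=0$ a.e. for all $\lambda\in\Lambda$. With the notation (2.12), Lemma 2.4 and (2.24) give, uniformly on $\Lambda$,
$$L(v_k)\to h'(\mathbf y^*)\mathbf b,\qquad\Omega_\lambda(\omega+v_k)\to\Omega_\lambda(\omega;\mathbf b,\mathbf A)+\Sigma_\lambda.\tag{2.26}$$

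**Step 4: proof of (i).** By linearity in each jet, it suffices to consider free directions $e$ and $e'$. By (2.3), $H_ue=0$ a.e. on $E$. This set has positive measure in every left neighbourhood of $t_i$, so (2.16) gives $p_i\cdot b=0$. This argument applies to every $\lambda\in\Lambda$.

Apply Step 3 to the list $(e,e',-e,-e')$ at $t_i$, with empty lists at the other instants. Then $\mathbf b=0$, $\mathbf A=0$, and for every $v\in V$,
$$\Omega_\lambda(v+v_k)\to\Omega_\lambda(v)+2p_i\cdot(A'b-Ab').$$
For $\lambda\in\Lambda^*$, (2.25) yields $p_i\cdot(A'b-Ab')\ge0$. Interchanging $e$ and $e'$ gives equality.

**Step 5: proof of (ii).** Fix $\lambda\in\Lambda^*$. By (2.3), $\rho_\lambda\ge0$ a.e. We may assume that $\bar\rho=\limsup\rho_\lambda$ is finite.

Let $\phi\ne0$ be a continuous, compactly supported scalar function with $\int\phi=0$. Put $\phi_k=\phi(\cdot-k)1_{\{\delta_e>c_k\}}$, where $c_k>0$ is so small that $\|\phi_k-\phi(\cdot-k)\|_1\to0$. Then $v_k=x^{-\alpha}\phi_ke\in V$ for large $k$.

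Lemma 2.4 applies with $\mathbf b=0$ and $\mathbf A=0$. The quantity $-\int H_{uu}[v_k,v_k]\,dt=\int\rho_\lambda\phi_k^2\,d\sigma$ is bounded. Therefore (2.20) and (2.24) verify the hypothesis of (2.25). Since $\int\phi\,(1_+*\phi)=0$, we obtain
$$0\le\bar\rho\,\|\phi\|_2^2+2(p_i\cdot Ab)\int\phi\,(\kappa_0*\phi)\,d\sigma.$$
Replace $\phi$ by $\phi(\cdot/\tau)$ and divide by $\tau$. The last integral becomes
$$\int_0^\infty\kappa_0(s)\int\phi(\sigma)\phi(\sigma-s/\tau)\,d\sigma\,ds,$$
which tends to $\gamma\|\phi\|_2^2$ as $\tau\to\infty$. This proves (2.8).

**Step 6: proof of (iii).** Scalar multiples of free directions are free. So each $(b_i,A_i)$ is a finite sum of jets of free directions. Let $v_k$ be the corresponding sequence from Step 3.

For $\lambda\in\Lambda$ we have $p_i\cdot b_i=0$, so (2.9) gives $\lambda\cdot L(\omega)\le0$. By (2.22), formula (2.26) applies to $\omega+v'$ for every $v'\in V$.

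Choose a finite-dimensional subspace $V'\subset V$ with $L(V')=L(V)$. The subspace $L(V)\subset\mathbb R^{l+1}$ is closed, so it contains $h'(\mathbf y^*)\mathbf b$. Hence there are $v_k'\to0$ in $V'$ with $L(v_k+v_k')=h'(\mathbf y^*)\mathbf b$. By (2.9) and Step 1,
$$\max_{\lambda\in\Lambda^*}\Omega_\lambda(\omega+v_k+v_k')\ge0.$$

By (2.26), the quadratic polynomials $v'\mapsto\Omega_\lambda(\omega+v_k+v')$ on $V'$ are bounded at each point, uniformly in $k$ and $\lambda\in\Lambda$. Their coefficients are therefore bounded, and omitting $v_k'$ changes the maximum by $o(1)$. Finally, $\Sigma_\lambda=0$ on $\Lambda^*$ by (i). Letting $k\to\infty$ and using (2.26) proves (2.10). ∎

### 2.2. Proof of Theorem 2.2.

By Theorem 2.1, $\Lambda=\{1\}$. By (2.22), $H_uv=0$ a.e. Let $(b_i^j,A_i^j)$ be $a_i^j\ge0$ times the jet of the control $u_i^j$.

Fix $\tau>0$ and put $\phi^j=\tau^{-1}1_{(j\tau,(j+1)\tau)}$. Let $\omega_k$ have $v_k=0$ and consist of the controls $u_i^j$ with the weights $a_i^jx^{-\alpha}\phi^j(\sigma-k)$ near $t_i$. These variations satisfy the hypotheses of Lemma 2.4. In particular, $I\Theta_k$ is bounded.

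Put $\delta_k=ce^{-\alpha k}$, with $c>0$ so small that $\delta_k\Theta_k\le\frac12$ for all $k$. By (2.11),
$$L(\omega_k)=\sum_{i,j}a_i^j\int o(x^\alpha)\,\phi^j(\sigma-k)\,d\sigma=o(\delta_k).$$
For large $k$, Lemma 2.2 and optimality give $F(\delta_k(\omega+\omega_k))\ge0$. The uniform expansion (2.18) then implies $\liminf\Omega_1(\omega+\omega_k)\ge0$. By (2.20),
$$\Omega_1(\omega;\mathbf b,\mathbf A)+\sum_i\Big(2\sum_{j,j'}p_i\cdot A_i^jb_i^{j'}\int\phi^j(\kappa*\phi^{j'})\,d\sigma-p_i\cdot A_ib_i\Big)\ge0.\tag{2.27}$$

As $\tau\to\infty$, the integrals have the same limits as in Step 3, and we obtain (2.13). With $\omega=0$ and a single jet, this is the second inequality in (2.14).

For the first inequality, use (2.27) with a single jet and let $\tau\downarrow0$. Since $\int\phi^1(\kappa*\phi^1)\ge\kappa(\tau)/2\to\infty$, the coefficient $p_i\cdot Ab$ cannot be negative. ∎

### 2.3. Proof of Theorem 2.3.

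We may assume that $\nu\le\alpha$. Put $\mu=\min\{\nu,1-\alpha\}$ and $\beta=\mu/2$. Shift the logarithmic time so that $x=T-t=\varepsilon e^{-\sigma}$. Below, $o(\cdot)$ refers to $\varepsilon\to0$ and is uniform over the competing pairs.

Let $z=y-y^*$, taken continuous after a change on a null set. By Gronwall's inequality, $z=0$ on $[0,T-\varepsilon]$ and $|z|\le C\varepsilon^\alpha$. Set
$$\phi=x^\alpha(u-u^*),\qquad\zeta=\int\phi\,d\sigma,\qquad\mathcal N^2=\|\phi\|_-^2+|\zeta|^2.$$
The function $\phi$ vanishes for $\sigma<0$ and is $O(e^{-\alpha\sigma})$. All the norms below are therefore finite.

**Step 1: the coefficients.** Put $B(\sigma)=f_u(t)$ and $G(\sigma)=-x^{1-\alpha}H_{uy}(t)$. Denote their limits as $\sigma\to\infty$ by $B_\infty$ and $G_\infty$. By (2.16), $S=G_\infty B_\infty$.

Near $T$ we have $H=-x^{\alpha-1}q\cdot f-\lambda_0g$, where
$$q=p_m-x^\alpha\int_0^\infty\kappa(s)e^{-\alpha s}\tilde\psi(\sigma+s)\,ds$$
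and $\tilde\psi=x^{1-\alpha}\psi$ is bounded. The kernel $\kappa(s)e^{-\alpha s}$ is integrable and decreasing on $(0,\infty)$. Translation by $\tau$ changes it in $L^1$ by twice its integral over $(0,\tau)$, which is $O(\tau^\alpha)$. So $x^{-\alpha}(q-p_m)$ is bounded and $\alpha$-Hölder in $\sigma$.

Likewise, if $a(t)$ is $\nu$-Hölder in $t$, then $x^{-\nu}(a(t)-a(T))$ is bounded and $\nu$-Hölder in $\sigma$. It follows that
$$\|e^{\beta\sigma}(B-B_\infty)\|_{C^\nu[0,\infty)}+\|e^{\beta\sigma}(G-G_\infty)\|_{C^\nu[0,\infty)}\le C\varepsilon^\mu.\tag{2.28}$$
Extend these two functions by constants to $\sigma<0$. Since $\nu>\alpha/2$, bounded $\nu$-Hölder functions are multipliers of $H^{\alpha/2}$, as one sees from the Gagliardo seminorm. By duality they are also multipliers of $H^{-\alpha/2}$.

**Step 2: the state.** If $\chi\in L^1\cap L^2$ vanishes for $\sigma<0$, then
$$\|e^{-\beta\sigma}(1_+*\chi)\|_++\|e^{-\beta\sigma}(\kappa*\chi)\|_+\le C\|\chi\|_-.\tag{2.29}$$
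Indeed, the first function is the convolution of $e^{-\beta|\sigma|}\chi$ with $e^{-\beta\sigma}1_+$, whose Fourier transform is $(\beta+\mathrm i\xi)^{-1}$. The part containing $\kappa_0$ is covered by Lemma 2.5.

By (2.17),
$$z=\kappa*(B_\infty\phi+\chi),\qquad z(T)=B_\infty\zeta+\int\chi,$$
where
$$\chi=(B-B_\infty)\phi+x^\alpha\big[f(t,y,u)-f(t,y^*,u)\big].$$
From (2.28), (2.29) and $2\beta\le\alpha$,
$$\|e^{\beta\sigma}\chi\|_-\le C\varepsilon^\mu\|\phi\|_-+C\varepsilon^\alpha\|e^{-\beta\sigma}z\|_{L^2}\le C\varepsilon^\mu\big(\|\phi\|_-+\|\chi\|_-\big).$$
The function $e^{-\beta|\sigma|}$ is a multiplier and belongs to $H^{\alpha/2}$. Hence $\|\chi\|_-+|\int\chi|\le C\|e^{\beta\sigma}\chi\|_-$. For small $\varepsilon$ we can absorb the term $\|\chi\|_-$, and we obtain
$$\|e^{\beta\sigma}\chi\|_-=o(\mathcal N),\qquad\|e^{-\beta\sigma}z\|_+\le C\mathcal N,\qquad z(T)=B_\infty\zeta+o(\mathcal N).\tag{2.30}$$
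In particular,
$$\int w|z|^2dt\le C\varepsilon^\alpha\int e^{-\alpha\sigma}|z|^2d\sigma=o(\mathcal N^2).$$

**Step 3: the cost.** Identity (2.19) also holds for the increment of an ordinary pair, by the same use of Fubini's theorem. Since $H_y$ is affine in $u$,
$$H(t,y,u)-\psi\cdot z=H(t,y^*,u)+(u-u^*)\cdot H_{uy}z+O(w|z|^2).$$
Using feasibility, (2.15) and (2.30), we get
$$2\lambda_0\big(J(u)-J(u^*)\big)\ge\int\phi\cdot R\phi\,d\sigma+2\int\phi\cdot Gz\,d\sigma+\zeta\cdot W\zeta-o(\mathcal N^2).$$

By (2.28) and (2.30), replacing $G$ by $G_\infty$ costs $o(\mathcal N^2)$. The contribution of $\chi$ to $\int\phi\cdot G_\infty z$ equals
$$\int\phi\cdot G_\infty(\kappa_0*\chi)+\zeta\cdot G_\infty\int\chi-\int e^{-\beta\sigma}(1_+*\phi)\cdot G_\infty e^{\beta\sigma}\chi.$$
Each term is $o(\mathcal N^2)$, by Lemma 2.5, (2.29) and (2.30). Therefore
$$2\lambda_0\big(J(u)-J(u^*)\big)\ge\mathcal E(\phi)-o(\mathcal N^2).$$
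By Lemma 2.5, the right side is at least $c\mathcal N^2$ with $c>0$ when $\varepsilon$ is small. If $u\ne u^*$ on a set of positive measure, then $\mathcal N>0$. This forces $\lambda_0>0$ and $J(u)>J(u^*)$. ∎

### 2.4. Examples.

In all the examples, $m=1$, $T=t_1=1$, $l=0$ and $(y^*,u^*)=(0,0)$. In each case $\psi=0$.

**Example 2.1 (the constants are exact).** Let $U$ be the unit ball of $\mathbb R^r$. Let $R,S,W$ be $r\times r$ matrices, with $R$ and $W$ symmetric. Consider
$$y_1=Iu,\qquad y_2=I\big(u\cdot Sy_1+\tfrac12(1-s)^\alpha u\cdot Ru\big),\qquad J=y_2(1)+\tfrac12y_1(1)\cdot Wy_1(1).$$
The control $u^*=0$ is optimal if and only if
$$R\ge0,\qquad S=S^\top,\qquad R+2\gamma S\ge0,\qquad W+S\ge0.$$

To see this, note that a constant direction $e$ has $\rho_1=e\cdot Re$ and is free. The four conditions then follow from (2.3), (i), (ii) and (iii), respectively. Conversely, (2.17) gives $2J=\mathcal E(x^\alpha u)$, so Lemma 2.5 yields global optimality. Hence no stronger condition on $(R,S,W)$ is necessary in general.

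**Example 2.2 (the divergence condition is sharp).** In Example 2.1, replace $R$ by $\rho(s)\,\mathrm{Id}$. Here $\rho$ is any Borel function with $1\le\rho(s)\le(1-s)^{-\alpha}$ for which the integral in (2.6) over $(0,1)$ converges. Then
$$\|\phi\|_2^2\le\int\rho|\phi|^2d\sigma,\qquad\|\phi\|_1^2\le\int_0^\infty\frac{d\sigma}\rho\int\rho|\phi|^2d\sigma.$$
The terms of $2J$ that contain $S$ or $W$ are bounded in absolute value by
$$2|S|\big(\|\phi\|_1^2+\gamma\|\phi\|_2^2\big)+|W|\,\|\phi\|_1^2.$$
So $u^*=0$ is optimal for all small $S$ and $W$, even if $S\ne S^\top$ or $W+S<0$.

For $\alpha>\frac12$, the choice $\rho=(1-s)^{1-2\alpha}$ amounts to control-affine dynamics with the running cost $\frac12|u|^2$. Thus the threshold $\frac12$ in Corollary 2.1 is exact.

**Example 2.3 (Goh's equality can fail away from the instants).** Let $U$ be the unit disc, $y=Iu$, and
$$J=\int_0^1u\cdot S_0y\,dt,\qquad S_0=\begin{pmatrix}1&c\\-c&1\end{pmatrix},\qquad0<c\le\cot\frac{\pi\alpha}2.$$
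The operator $I$ has the Fourier symbol $\Gamma(\alpha)(\mathrm i\xi)^{-\alpha}$. Therefore
$$J\ge\frac{\Gamma(\alpha)}{2\pi}\Big(\cos\frac{\pi\alpha}2-c\sin\frac{\pi\alpha}2\Big)\int|\xi|^{-\alpha}|\hat u|^2d\xi\ge0.$$
So $u^*=0$ is an interior optimal control with $H_{uu}=0$. Yet the Goh matrix $H_{uy}f_u=-S_0$ is not symmetric at any $t<1$.

**Example 2.4 (a control that passes the test of [8]).** Let $\alpha=\frac12$, $U=[-1,1]$, and
$$y_1=I(u^2),\qquad y_2=I(u^2y_1),\qquad J=\int_0^1(1-t)u^2dt+y_2(1)-\tfrac34y_1(1)^2.$$
Here $H(t,0,u)=-(1-t)u^2$, so $u^*=0$ is the unique maximizer for every $t<1$. The inequality of [8] reads $-2\int_0^1(1-t)v^2dt\le0$, and it is strict for $v\ne0$. The ordinary final needle $u=1_{(1-\varepsilon,1)}$ also increases the cost, since it gives
$$J=\tfrac12\varepsilon^2+(\pi-3)\varepsilon>0.$$

However, $\bar u=1$ is nearly singular at $t_1=1$, with $p_1\cdot Ab=1$ and $h_0''[b,b]=-\frac32$. This violates (2.14), so $u^*=0$ is not optimal.

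**Example 2.5 (the rate in (2.11) is sharp).** Let $U=\{0,1\}$ and
$$y_1=Iu,\qquad y_2=I\big((1-s)^\alpha u\big),\qquad J=y_2(1)-\tfrac\alpha2y_1(1)^2.$$
With $\tau=(1-t)^\alpha/\alpha$, we have $y_1(1)=\int u\,d\tau$. Since $0\le u\le1$,
$$y_2(1)=\alpha\int\tau u\,d\tau\ge\tfrac\alpha2y_1(1)^2.$$
Thus $u^*=0$ is optimal. For $\bar u=1$, the gap in the Hamiltonian is exactly $(1-t)^{2\alpha-1}$, while $h_0''[b,b]+p_1\cdot Ab=-\alpha<0$. So $o$ cannot be replaced by $O$ in (2.11).
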